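\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\PRhat}{\widehat{\mathrm{PR}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fV}{\mathfrak V}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fA}{\mathfrak A}

\title{Performative Regret with Panel Feedback:\\ From Individuals to Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed model shifts the data distribution because individuals respond to it. Each individual may respond in a simple way, and yet the aggregate shift may take exponentially many deployments to learn. We show that this cost comes from sampling new individuals after every deployment. Under \emph{panel feedback}, the learner still receives one observation per step, but may take it from an individual it has seen before. For every class of individual responses, and with no assumption on how the population mixes them, we determine the minimax performative regret up to logarithmic factors. It equals $\sqrt{T\fV_T}+\fS_T$, where $\fS_T$ is the regret of facing a single individual and $\fV_T$ is a leave-one-out error from supervised learning. For binary responses these are given by the star number and the VC dimension. We also find the optimal rates for short panels in two basic models. For Lipschitz responses in dimension $d$, a second observation per individual lowers the regret exponent from $\frac{d+1}{d+2}$ to $1-1/\max\{2,d\}$, and further observations do not help. For location families with individual-specific coefficients, $k$ observations per individual give the exponent $1-1/\max\{2,d-k+1\}$.
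\end{abstract}

\section{Introduction}

Borrowers adjust their finances to a credit score, and drivers adjust their routes to a traffic forecast. In the framework of \emph{performative prediction} \citep{perdomo}, such effects are summarized by a distribution map: deploying a model $\theta$ produces data from $\cD(\theta)$. The model is judged by its performative risk
\[\PR(\theta)=\E_{z\sim\cD(\theta)}\,\ell(z;\theta),\]
and a learner that deploys $\theta_1,\dots,\theta_T$ is judged by its performative regret
\[\Reg(T)=\sum_{t=1}^T\Big(\E\,\PR(\theta_t)-\min_\theta\PR(\theta)\Big).\]

\citet{jzm} showed that this regret can be controlled by the complexity of the distribution map, however irregular the loss is in $\theta$. In dimension $d$, their worst-case rate is $T^{(d+1)/(d+2)}$ for Lipschitz maps. It is $\sqrt T$ for location families, in which everybody's data move by the same linear function of $\theta$. They asked how other structural knowledge, such as a model of individual behavior, could guide exploration.

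The obstacle is heterogeneity. A behavioral model says what one person might do, and the distribution map is an unknown mixture of these possibilities. Mixing can destroy the structure. Suppose that everybody responds linearly, but with their own coefficients. We will see that the optimal regret then rises from $\sqrt T$ to $T^{1-1/d}$ for $d\ge3$. Each member of this population is determined by $d+1$ observations, but a learner that meets each member once cannot use that fact.

Lenders and platforms do meet the same people repeatedly, and surveys often follow a panel of respondents by design. This suggests the question: \emph{if the learner can observe the same individual under several models, does regret scale with the complexity of an individual rather than that of the population?}

\subsection{Our contribution}

We answer this question for every model of persistent individual responses. We keep the regret of \citet{jzm} and allow one observation per step. The only change is that the learner may choose to observe someone it has observed before. We call this \emph{panel feedback}.

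\paragraph{A characterization of regret.} To a class $\Omega$ of response functions we attach two leave-one-out quantities. Both ask what remains unknown about an individual's response to one model, given the responses to a set of other models. The \emph{residual width} $\fS_T$ measures what cannot be ruled out. The \emph{residual variance} $\fV_T$ measures what cannot be predicted.

\begin{theorem}[Informal]
For every class $\Omega$, the minimax regret under panel feedback, over all populations of individuals from $\Omega$, all finite sets of candidate models, and all losses that are Lipschitz in $z$, is
\[\tilde\Theta\big(\sqrt{T\,\fV_T}+\fS_T\big).\]
If the population consists of a single unknown individual, it is $\tilde\Theta(\fS_T)$.
\end{theorem}

The hidden factors are polylogarithmic in $T$ and in the number of candidate models. Heterogeneity thus has an additive price, and this price is a supervised learning quantity. For binary responses with VC dimension $v$ and star number $s$, the regret is $\tilde\Theta(\min\{T,\sqrt{vT}+s\})$. For linear responses it is $\tilde O(\sqrt{dT})$, whatever the law of the coefficients.

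\paragraph{Short panels.} The general algorithm may follow an individual for many steps. For the heterogeneous versions of the two settings of \citet{jzm}, we find the optimal exponent of $T$ when each individual can be observed at most $k$ times.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Individual responses & $k=1$ & $k\ge2$\\
\hline
Lipschitz & $\frac{d+1}{d+2}$ (known) & $1-\frac1{\max\{2,d\}}$\\
Affine & $1-\frac1{\max\{2,d\}}$ & $1-\frac1{\max\{2,d-k+1\}}$\\
\hline
\end{tabular}
\end{center}
In the first row, the whole benefit comes from the second observation. In the second row, each additional observation removes exactly one dimension until the rate reaches $\sqrt T$.

\subsection{Related work}

\paragraph{Performative prediction.} \citet{park} remove the need to know the sensitivity in the Lipschitz setting of \citet{jzm}. Other routes to performative optima use convexity \citep{miller,chen} or fit a model of the map \citep{lin,bracale}. \citet{micro} examine how fragile standard models of individual behavior can be. \citet{farina} need few deployments and no assumption on the map, but aim at stability, which does not imply low performative regret. The learning algorithms in these works draw fresh samples at each deployment. In Stackelberg games, \citet{balcan} obtain low regret against finitely many known types. Our bounds do not depend on the number of types.

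\paragraph{Repeated observations.} Panel feedback is known in simulation as the use of common random numbers \citep{pearce}, and its two-point form is familiar in convex bandit optimization \citep{agarwal}. Our estimators use the telescoping sum of multilevel Monte Carlo \citep{heinrich,giles}. The Lipschitz result in Section~\ref{sec:lip} is closest to this earlier work. It adapts multilevel parametric integration to elimination, and attains the exponent obtained by chaining for Lipschitz experts with full feedback \citep{ksu}. In econometrics, random coefficient models lead to tomography with cross-sectional data \citep{beran} and become easier with panels \citep{arellano}. We are not aware of an earlier characterization of regret for general response classes, or of the dependence on $k$ in the affine case.

\paragraph{Complexity measures for interactive learning.} The decision-estimation coefficient describes the regret of convex model classes through a minimax problem \citep{foster}. For a fixed class of reward functions, \citet{brukhim} rule out a characterization by a combinatorial dimension. Our explicit formula concerns the worst case over losses and candidate sets. The residual width extends the star number \citep{hy}, and we use it through the sample-and-infer argument of \citet{kane}. The residual variance appears for binary classes in \citet{haussler}. The associated predictor is a real-valued one-inclusion predictor \citep{hlw,attias}.

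\subsection{Preliminaries}

Let $\Theta$ be a set of at least two models, and let $(\cZ,\rho)$ be a metric space with $\rho\le1$. An \emph{individual} is a function $\omega:\Theta\to\cZ$, where $\omega(\theta)$ is the data point the individual presents when $\theta$ is deployed. The learner knows a nonempty class $\Omega$ of possible individuals. A \emph{population} is an arbitrary unknown distribution $\nu$ on $\Omega$, and $\cD(\theta)$ is the law of $\omega(\theta)$ for $\omega\sim\nu$.

The learner is given a set $\Theta_0\subseteq\Theta$ of at most $n$ candidate models. It also knows the loss $\ell(z;\theta)\in[0,1]$, which is $1$-Lipschitz in $z$ and arbitrary in $\theta$. We write
\[y_\omega(\theta)=\ell(\omega(\theta);\theta),\qquad \PR(\theta)=\E_{\omega\sim\nu}\,y_\omega(\theta),\qquad \Delta(\theta)=\PR(\theta)-\min_{\Theta_0}\PR .\]
Regret is measured against the best model in $\Theta_0$. All bounds depend on $n$ only through $\log n$, the description length of a model.

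\begin{definition}[Panel feedback]
Individuals $\omega_1,\omega_2,\dots$ are drawn independently from $\nu$. At step $t$ the learner picks $\theta_t\in\Theta_0$ and an index $i_t$, observes $\omega_{i_t}(\theta_t)$, and incurs regret $\Delta(\theta_t)$. The \emph{panel length} is $k$ if no index may be used more than $k$ times.
\end{definition}

Panel length one is the performative feedback of \citet{jzm}, with one sample per step. Our algorithms follow an individual for consecutive steps and never return to them. Our lower bounds allow the learner to return. The minimax regret is
\[\Reg_k^*(T,n)=\sup_{|\Theta_0|\le n}\ \sup_{\ell}\ \inf_{\text{learner}}\ \sup_{\nu}\ \Reg(T),\]
and we omit $k$ when the panel length is unrestricted. Throughout, $T\ge2$ and $L=\lceil\log_2(6nT^2)\rceil$. The notation $\tilde O,\tilde\Theta$ hides multiplicative and additive powers of $L$.

In Sections~\ref{sec:use} and~\ref{sec:alg} we take $\cZ$ to be countable. This only serves to make our predictors measurable. No bound depends on the size of $\cZ$, and the lower bounds do not use this assumption.

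\section{A black-box approach}\label{sec:black}

\subsection{Successive elimination}

A \emph{$\delta$-estimator} for $A\subseteq\Theta_0$ deploys only models in $A$ and uses only new individuals. With probability at least $1-T^{-2}$, it returns a function $\PRhat$ with $\max_A|\PRhat-\PR|\le\delta$. Its \emph{cost} is its expected number of steps.

Like \citet{jzm}, we use successive elimination \citep{evendar}. Fix $\delta_0\ge1/T$ and start with $A=\Theta_0$. For $\delta=1,\frac12,\frac14,\dots$, as long as $\delta\ge\delta_0$, run a $\delta$-estimator and discard the models with $\PRhat(\theta)>\min_A\PRhat+2\delta$. Then deploy any remaining model. The process is cut off after $T$ steps.

\begin{lemma}\label{lem:elim}
Suppose the $\delta$-estimator has cost at most $Q(\delta)$ whenever $A\subseteq\{\Delta\le8\delta\}$. Then for every $\delta_*\ge\delta_0$,
\[\Reg(T)\le 8\sum_{p\ge0:\ 2^{-p}\ge\delta_*}2^{-p}Q(2^{-p})+8T\delta_*+1 .\]
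In particular, if $Q(\delta)$ is a sum of boundedly many terms $(c/\delta)^\alpha$ with $\alpha\ge1$, and $\delta_0=1/T$, each term contributes $\tilde O(c\,T^{1-1/\alpha})$.
\end{lemma}

\subsection{A multilevel baseline}

Any method for learning one individual yields an estimator for the population. Learn many individuals coarsely, and correct the bias with a few individuals who are learned precisely.

\begin{proposition}[Multilevel Monte Carlo]\label{prop:mlmc}
Let $\tau(r)\ge1$ be nonincreasing. Suppose that for each $r\le1$ some procedure follows an individual $\omega$ for at most $\tau(r)$ steps in expectation, deploys only in $A$, and returns $Y$ with $\E(Y(\theta)-y_\omega(\theta))^2\le r^2$ for all $\omega\in\Omega$ and $\theta\in A$. Then there is a $\delta$-estimator for $A$ of cost $\tilde O\big(\delta^{-2}\sup_{\delta/8\le r\le1}r^2\tau(r)\big)$.
\end{proposition}

This baseline also allows individuals to respond at random, with $y_\omega$ denoting their expected loss.

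\begin{example}[Transient noise]\label{ex:noise}
Suppose an individual presents $a+M\theta+\zeta_t\in\R^m$ under $\theta\in\R^d$. The pair $(a,M)$ belongs to the individual, and $\zeta_t$ is fresh noise from a known centered law with identity covariance. Averaging responses on a barycentric spanner of $\{(1,\theta):\theta\in A\}$ (see Appendix~\ref{app:locup}) gives $\tau(r)=O(d^2m/r^2)$. The regret is therefore $\tilde O(d\sqrt{mT})$ for every population.
\end{example}

The baseline is not optimal in general. It learns every sampled individual well at every model, and so it pays for the hardest model again with each new individual.

\section{Making use of panel feedback}\label{sec:use}

\subsection{Two leave-one-out quantities}

To improve on the baseline, we separate the cost of predicting a response from the cost of certifying it.

\begin{definition}[Residual width]
For finite $A\subseteq\Theta$, $\theta\in A$ and $\omega\in\Omega$, let
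\[w_A(\theta,\omega)=\sup\big\{\rho(\omega(\theta),\omega'(\theta)):\ \omega'\in\Omega,\ \omega'=\omega\text{ on }A\setminus\{\theta\}\big\}.\]
The residual width is $\fS_T=\sup_{|A|\le T}\sup_{\omega\in\Omega}\sum_{\theta\in A}w_A(\theta,\omega)$.
\end{definition}

\begin{definition}[Residual variance]
For finite $A\subseteq\Theta$, a loss $\ell$, and a finitely supported population $\nu$, let
\[R_\theta=y_\omega(\theta)-\E_\nu\big[y_\omega(\theta)\ \big|\ \omega|_{A\setminus\{\theta\}}\big].\]
The residual variance is $\fV_T=\sup_{|A|\le T}\sup_{\ell,\nu}\sum_{\theta\in A}\E_\nu R_\theta^2$.
\end{definition}

We drop the subscript $T$ when it is clear. Since $|R_\theta|\le w_A(\theta,\omega)\le1$, we have $\fV\le\fS\le T$. The first inequality can be far from tight. If each individual reacts to exactly one of $N\le T$ models, then $\fV\le1$, because ``no reaction'' is almost always the right prediction. Adding one individual who never reacts makes $\fS=N$.

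\subsection{Profiling an individual}

A single estimate of an individual can exploit both quantities.

\begin{proposition}[Profiles]\label{prop:profile}
Let $U\subseteq\Theta_0$ and let $N\le T$ be a positive integer. There is a procedure that follows an individual $\omega$ for $O(NL)$ steps in expectation, deploys only in $U$, and returns $Y_N:U\to[0,1]$ such that, for every $\omega\in\Omega$,
\begin{equation}\label{eq:profile}
\max_{\theta\in U}|Y_N(\theta)-y_\omega(\theta)|\le\frac{8\fS}N\ \text{ always},\qquad
\frac1{|U|}\sum_{\theta\in U}\E\big(Y_N(\theta)-y_\omega(\theta)\big)^2\le\frac{\fV}N .
\end{equation}
\end{proposition}

We call $Y_N$ a \emph{profile}. To build it, we deploy random models at which the response is still uncertain, until every response is confined to a small set. We then clip a leave-one-out prediction to that set. We also let $Y_{1/2}(\theta)$ be the midpoint of the range of $y_\omega(\theta)$ over $\Omega$. It needs no observations and satisfies \eqref{eq:profile} with $N=\frac12$.

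The second guarantee in \eqref{eq:profile} holds only on average over models. The learner does not know in advance which models are predicted well, and has to find this out from the population.

\section{Panel confidence bounds algorithm}\label{sec:alg}

\subsection{Algorithm overview}

Algorithm~\ref{alg} works in rounds with a budget parameter $B=2^J$. For each level $j=0,\dots,J$, it recruits $B2^{-j}$ individuals and computes two consecutive profiles of each. Individual $i$ at level $j$ contributes the correction
\[\xi_i=\frac{2^j}{B}\big(Y_{2^j}-Y_{2^{j-1}}\big).\]
The expectations telescope, so $Y_{1/2}+\sum_i\xi_i$ estimates $\PR$ with bias at most $8\fS/B$.

The width guarantee bounds every correction by $24\fS/B$, at every level and every model. The sum of squares $\sum_i\xi_i(\theta)^2$ therefore gives a valid confidence interval at each $\theta$, as in empirical Bernstein bounds \citep{mp}. The variance guarantee makes at least half of these intervals short in expectation. The algorithm records the corresponding estimates and repeats the round on the other models.

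\begin{algorithm}[t]
\caption{Panel Confidence Bounds}\label{alg}
\begin{algorithmic}[1]
\Require horizon $T$, candidates $\Theta_0$, loss $\ell$, response class $\Omega$
\State $A\gets\Theta_0$ and $\delta_0\gets\max\{28L\sqrt{\fV/T},\ 768L\fS/T,\ 1/T\}$
\For{$\delta=1,\frac12,\frac14,\dots$ as long as $\delta\ge\delta_0$}
\State Let $J\ge0$ be the least integer with $B:=2^J\ge192(L^2\fV/\delta^2+L\fS/\delta)$
\State $U\gets A$ \Comment{Models without an estimate}
\While{$U\ne\emptyset$} \Comment{One round}
\For{$j=0,\dots,J$ and each of $B2^{-j}$ new individuals $i$}
\State Compute profiles $Y_{2^j},Y_{2^{j-1}}$ of $i$ on $U$, and form $\xi_i$
\EndFor
\For{$\theta\in U$ with $\sum_i\xi_i(\theta)^2\le\delta^2/(16L)$} \Comment{Sums over this round}
\State $\PRhat(\theta)\gets Y_{1/2}(\theta)+\sum_i\xi_i(\theta)$, and remove $\theta$ from $U$
\EndFor
\EndWhile
\State $A\gets\{\theta\in A:\PRhat(\theta)\le\min_A\PRhat+2\delta\}$
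\EndFor
\State Deploy any model in $A$ for the remaining steps
\end{algorithmic}
\end{algorithm}

\subsection{Regret bound}

\begin{theorem}[Main regret bound]\label{thm:main}
There are absolute constants $c,C>0$ such that, for every class $\Omega$, Algorithm~\ref{alg} satisfies
\[\Reg(T)\le C\Big(L^{5/2}\sqrt{T\fV_T}+L^5(\fS_T+1)\Big)\]
for every candidate set, loss and population. Conversely, for every class $\Omega$ and every $n\ge T$,
\[\Reg^*(T,n)\ge c\Big(\frac{\sqrt{T\fV_T}}{\log^{3/2}T}+\frac{\fS_T}{\log T}\Big).\]
\end{theorem}

The lower bound holds for each class separately. To prove its first term, we tilt the population so that one model improves while the joint law of the responses to all other candidates stays fixed. No panel that omits the improved model can detect the tilt. This gives a bound in terms of absolute residuals. A boosting argument then shows that, in the worst case over populations, absolute residuals control squared ones.

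The second term is already present without heterogeneity. Let $\Reg^{\mathrm{one}}(T,n)$ be the minimax regret when $\nu$ is known to be a point mass.

\begin{corollary}\label{cor:one}
For every class $\Omega$ and $n\ge T$, we have $\Reg^{\mathrm{one}}(T,n)=\tilde\Theta(\fS_T)$. Consequently,
\[\Reg^*(T,n)=\tilde\Theta\Big(\Reg^{\mathrm{one}}(T,n)+\sqrt{T\fV_T}\Big)\le\tilde O\Big(\sqrt{T\,(1+\Reg^{\mathrm{one}}(T,n))}\Big).\]
\end{corollary}

Thus regret $T^{\alpha}$ against one individual implies regret $\tilde O(T^{(1+\alpha)/2})$ against every population. Example~\ref{ex:field} shows that no such implication holds for ordinary performative feedback.

\subsection{Examples and comparison with the baseline}

\begin{example}[Binary decisions]
Let $\cZ=\{0,1\}$, and let $\Omega$ have VC dimension $v$ and star number $s$. By the definition of the star number \citep{hy}, $\fS_T=\min\{s,T\}$. \citet{haussler} proved that, for any distribution on a class of VC dimension $v$, the expected conditional variances of the coordinates given the others sum to at most $v$. The uniform distribution on the patterns of a shattered set gives $v/4$. Hence $\fV_T\asymp\min\{v,T\}$, and the minimax regret is $\tilde\Theta(\min\{T,\sqrt{vT}+s\})$.
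\end{example}

Identifying each individual and applying Proposition~\ref{prop:mlmc} gives only $\tilde O(\sqrt{sT})$. For instance, suppose each individual accepts an interval of $N$ ordered offers. The baseline gives $\sqrt{NT}$, which is no better than ignoring the structure. The optimal regret is $\sqrt T+N$ for $N\le T$.

\begin{example}[Monotone responses]
Let $\Theta,\cZ\subseteq[0,1]$, and let individuals be nonincreasing but possibly discontinuous. Each response lies between its two neighbors, so $\fS_T\le2$ and the regret is $\tilde O(\sqrt T)$. This includes posted prices, for which one observation per buyer forces regret of order $T^{2/3}$ \citep{kl}.
\end{example}

\section{Regret minimization with short panels}\label{sec:short}

No fixed panel length suffices for all classes.

\begin{example}\label{ex:field}
Let $\Theta=\cZ=\mathbb F_p$ with the discrete metric and $p\ge2T$. Let $\Omega$ consist of the polynomials of degree at most $k<T$, and take $\ell(z;\theta)=\mathbf 1\{z\ne0\}$. Suppose the population is uniform on the polynomials that vanish at an unknown point $\eta$. Any $k$ responses away from $\eta$ are independent and uniform. With panel length $k$, the learner therefore finds a random $\eta$ with probability at most $T/p$, and its regret is linear. With panel length $k+1$, interpolation identifies each individual, and Proposition~\ref{prop:mlmc} and Lemma~\ref{lem:elim} give regret $\tilde O(\sqrt{kT})$.
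\end{example}

We now determine the effect of the panel length in the two settings of \citet{jzm}. In both, $\Theta$ is the unit ball of $\R^d$.

\subsection{Lipschitz responses}\label{sec:lip}

Let $\Omega$ consist of all $\epsilon$-Lipschitz functions from $\Theta$ to $\cZ$, where $\epsilon\le1$. The resulting maps are $\epsilon$-sensitive in Wasserstein distance. An instance has \emph{near-optimality dimension} $d'$ if, for all $r\le1$, every $r$-separated subset of $\{\theta:\Delta(\theta)\le32\epsilon r\}$ has $O(r^{-d'})$ points. One can always take $d'=d$.

\begin{theorem}\label{thm:lip}
With panel length two, an algorithm that does not know $d'$ achieves
\[\Reg(T)=\tilde O\big(\sqrt T+\epsilon\,T^{1-1/\max\{2,d'\}}\big).\]
If $\cZ=[0,1]$ and $n\ge T$, then $\Reg^*(T,n)\ge c_d(\sqrt T+\epsilon T^{1-1/d})$ for some $c_d>0$, even with unrestricted panels.
\end{theorem}

With panel length one, the exponent $\frac{d+1}{d+2}$ of \citet{jzm} is optimal, by the usual bump construction for Lipschitz bandits \citep{ksu}. The second observation helps because the difference between an individual's responses to nearby models is small, and so is its variance.

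\subsection{Location families}

Let $\cZ=\R^m$ with $\rho(z,z')=\min\{1,\|z-z'\|\}$, and let
\[\Omega=\{\theta\mapsto a+M\theta:\ a\in\R^m,\ \|M\|\le1\}.\]
The location families of \citet{miller} are the populations in which everybody has the same $M$. Strategic agents with quadratic manipulation costs \citep{hardt} have affine responses to a linear score, and $M$ varies between agents whenever their costs do.

\begin{theorem}\label{thm:loc}
Fix $d$, $m$ and $1\le k\le d+1$. For $n\ge T^d$,
\[\Reg^*_k(T,n)=\tilde\Theta\big(T^{\,1-1/\max\{2,\,d-k+1\}}\big),\]
where the constants and the powers of $L$ may depend on $d$ and $m$. For $k=d+1$, the regret is $O(\sqrt{dTL})$ with an absolute constant.
\end{theorem}

Observing an individual under $k$ models reveals their response on an affine subspace of dimension $k-1$. This leaves $d-k+1$ directions to explore. Two difficulties arise in the upper bound. The subspaces must be spanned by near-optimal models, which can form an arbitrary set. Moreover, all $k$ observations are spent on one subspace, so none is left for comparing two scales. We therefore split the \emph{loss} into scales, and interpolate each smooth piece across different subspaces.

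\section{Future directions}

\paragraph{Noisy and forward-looking individuals.} Theorem~\ref{thm:main} assumes that an individual's response is a fixed function of the model. Proposition~\ref{prop:mlmc} tolerates transient noise, but we have not proved a matching lower bound for it. None of our results covers individuals who change their behavior because they are being followed.

\paragraph{General classes with short panels.} Example~\ref{ex:field} and Theorems~\ref{thm:lip} and~\ref{thm:loc} show three different dependences on $k$. It remains to find explicit analogues of $\fV$ and $\fS$ for each panel length.

\paragraph{Computation.} Algorithm~\ref{alg} solves leave-one-out minimax problems over $\Omega$ and is not efficient in general. It would be useful to know when a regression oracle can replace them.

\appendix

\section{Proofs from Section~\ref{sec:black} and Section~\ref{sec:use}}

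\subsection{Proof of Lemma~\ref{lem:elim}}

There are at most $1+\log_2T$ phases, so failed estimates contribute at most $(1+\log_2T)/T\le1$ to the regret. As long as all estimates are accurate, an optimal model survives. Every model that survives the phase with accuracy $\delta$ then has $\Delta\le4\delta$. Models deployed in that phase thus have $\Delta\le8\delta$, and the phase costs at most $8\delta Q(\delta)$ in expectation. After the phases with $\delta\ge\delta_*$, each step costs at most $8\delta_*$. For the last claim, let $\delta_*$ be the largest of $1/T$ and the numbers $cT^{-1/\alpha}$. \qed

\subsection{Proof of Proposition~\ref{prop:mlmc}}

Choose $J$ with $\delta/8<2^{-J}\le\delta/4$. Let $Y^{(j)}$ be the output of the procedure with $r=2^{-j}$, and put $Y^{(0)}=0$. For $1\le j\le J$, average $Y^{(j)}-Y^{(j-1)}$ over $\lceil144J4^{-j}/\delta^2\rceil$ new individuals, and add these averages.

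Each difference has second moment at most $9\cdot4^{-j}$. The sum therefore has variance at most $\delta^2/16$, and its bias is at most $\delta/4$. At each $\theta$ it is $\delta$-accurate with probability at least $7/8$. The pointwise median of $O(L)$ repetitions is a $\delta$-estimator. Its cost is $O\big(LJ\delta^{-2}\sum_j4^{-j}\tau(2^{-j})\big)$. \qed

\subsection{Proof of Proposition~\ref{prop:profile}}

We first construct leave-one-out predictors that do not need to know the population.

\begin{lemma}\label{lem:loo}
Fix a finite $A\subseteq\Theta$, a loss, and $p\in\{1,2\}$. There are $[0,1]$-valued functions $g_{A,\theta}$, $\theta\in A$, such that for every $\omega\in\Omega$,
\[\sum_{\theta\in A}\big|g_{A,\theta}(\omega|_{A\setminus\{\theta\}})-y_\omega(\theta)\big|^p\le\sup_\nu\sum_{\theta\in A}\E_\nu|R_\theta|^p ,\]
where $\nu$ ranges over finitely supported populations.
\end{lemma}

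\begin{proof}
Restrict first to a finite subset of $\Omega$. The $\nu$-expectation of the left side is linear in $\nu$, and is convex and continuous in finitely many values of $g$. For each $\nu$, the conditional means achieve $\sum_\theta\E_\nu|R_\theta|^p$. The minimax theorem gives the claim on this subset. The set of all $g$ is compact in the product topology, and each $\omega$ imposes a closed constraint. The finite intersection property gives the claim on $\Omega$.
\end{proof}

\paragraph{Confining the responses.} Call $\theta\in U$ \emph{open} if the values $\omega'(\theta)$, over all $\omega'\in\Omega$ consistent with the observations so far, form a set of diameter greater than $8\fS/N$. Repeat the following until no model is open. If at most $N$ models are open, deploy them all. Otherwise deploy a uniformly random set $S$ of $N-1$ open models.

Consider the second case, and let $\theta$ be a uniformly random open model outside $S$. Given $A=S\cup\{\theta\}$, the model $\theta$ is uniform on $A$. Hence $\E\,w_A(\theta,\omega)\le\fS/N$. After $S$ is deployed, the diameter at $\theta$ is at most $2w_A(\theta,\omega)$. By Markov's inequality, $\theta$ stays open with probability at most $1/4$. The expected number of open models thus shrinks by a factor of four per iteration. The expected number of iterations is at most $\sum_{t\ge0}\min\{1,n4^{-t}\}=O(L)$.

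At the end, each $y_\omega(\theta)$ lies in a known interval $I(\theta)\subseteq[0,1]$ of length at most $8\fS/N$.

\paragraph{Predicting the responses.} If $|U|\le N$, deploy all of $U$ and return the exact values. Otherwise deploy a uniformly random $S\subseteq U$ of size $N-1$. Use the exact values on $S$. For $\theta\notin S$, use $g_{S\cup\{\theta\},\theta}(\omega|_S)$ from Lemma~\ref{lem:loo} with $p=2$. By the same symmetry, the expected squared error at a uniformly random $\theta\in U$ is at most $\fV/N$. Let $Y_N(\theta)$ be the projection of this prediction onto $I(\theta)$. Projection does not increase the error, so \eqref{eq:profile} holds.

Finally, consider $Y_{1/2}$, and let $h$ be the length of the range of $y_\omega(\theta)$. Taking $A=\{\theta\}$ and two-point populations shows that $h\le\fS$ and $h^2/4\le\fV$. The error of $Y_{1/2}$ is at most $h/2$. \qed

\section{Regret analysis of Algorithm~\ref{alg}}

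Fix a phase with accuracy $\delta\ge\delta_0$. The choice of $\delta_0$ gives $384(L^2\fV/\delta^2+L\fS/\delta)\le T$, and so $B\le T$. In particular, Proposition~\ref{prop:profile} applies to all profiles, and $J+1\le L$. We show that the while loop is a $\delta$-estimator of cost $O(L^3B)$.

\subsection{Clean event}

Condition on the history before a round, and write $\hat v(\theta)=\sum_i\xi_i(\theta)^2$ and $b=24\fS/B$.

\begin{lemma}\label{lem:clean}
For each $\theta\in U$, with probability at least $1-3e^{-L}$,
\[\Big|Y_{1/2}(\theta)+\sum_i\xi_i(\theta)-\PR(\theta)\Big|\le2\sqrt{L\hat v(\theta)}+4bL .\]
\end{lemma}

\begin{proof}
The variables $\xi_i(\theta)$ are independent. By \eqref{eq:profile}, a level-$j$ variable has absolute value at most $(2^j/B)(8+16)\fS2^{-j}=b$. The expectation of the estimate telescopes to $\E Y_B(\theta)$, which is within $b/3$ of $\PR(\theta)$.

Let $v=\E\hat v(\theta)$. By Bernstein's inequality, the estimate is within $\sqrt{2vL}+\frac43bL$ of its mean with probability at least $1-2e^{-L}$. For independent nonnegative $W_i$, the bound $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives
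\[\PP\Big(\sum_iW_i\le\sum_i\E W_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_i\E W_i^2}\Big).\]
Apply this to $W_i=\xi_i(\theta)^2$, for which $\sum_i\E W_i^2\le b^2v$. With probability at least $1-e^{-L}$ we get $v\le\hat v+\sqrt{2b^2vL}$, and hence $v\le2\hat v+2b^2L$. Then $\sqrt{2vL}\le2\sqrt{L\hat v}+2bL$. Adding the terms proves the lemma.
\end{proof}

The choice of $B$ gives $4bL\le\delta/2$. An estimate is recorded only if $2\sqrt{L\hat v}\le\delta/2$. On the event of Lemma~\ref{lem:clean}, a recorded estimate is therefore $\delta$-accurate.

\subsection{Bounding the number of deployments}

\begin{lemma}\label{lem:half}
Each round leaves at most $|U|/2$ models in $U$ in expectation, and takes $O(L^2B)$ steps in expectation.
\end{lemma}

\begin{proof}
By \eqref{eq:profile}, the average over $U$ of $\E(Y_{2^j}-Y_{2^{j-1}})^2$ is at most $6\fV2^{-j}$. Summing over levels and individuals,
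\[\frac1{|U|}\sum_{\theta\in U}\E\hat v(\theta)\le\frac{6(J+1)\fV}B\le\frac{\delta^2}{32L}.\]
Markov's inequality gives the first claim. Level $j$ follows $B2^{-j}$ individuals for $O(2^jL)$ steps each, which gives the second.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

By Lemma~\ref{lem:half}, a phase has $O(L)$ rounds in expectation, and the expected sum of $|U|$ over its rounds is at most $2n$. By Lemma~\ref{lem:clean}, some recorded estimate is inaccurate with probability at most $6ne^{-L}\le T^{-2}$. The phase is thus a $\delta$-estimator with
\[Q(\delta)=O(L^3B)=O\big(L^5\fV/\delta^2+L^4\fS/\delta+L^3\big).\]
Apply Lemma~\ref{lem:elim} with $\delta_*=\max\{\delta_0,L^{5/2}\sqrt{\fV/T}\}$. \qed

\section{Lower bounds for general response classes}

\subsection{Change of population}

We may assume that the learner uses only the individuals $1,\dots,T$. Let $\mathcal H$ be its full history, including its internal randomness.

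\begin{lemma}\label{lem:kl}
Let $d\nu'=(1+f)\,d\nu$ with $|f|\le\frac12$ and $\E_\nu f=0$. Let $F_i$ be the mean of $f$ under $\nu$ conditioned on the responses of individual $i$ recorded in $\mathcal H$. The laws of $\mathcal H$ satisfy
\[\mathrm{KL}(\PP_\nu\,\|\,\PP_{\nu'})\le\sum_{i=1}^T\E_\nu F_i^2 .\]
\end{lemma}

\begin{proof}
Each choice of the learner is a function of its randomness and the past observations, and each observation involves one individual. By induction on time, the individuals remain independent given $\mathcal H$. Each has law $\nu$ conditioned on its own recorded responses. The likelihood ratio is therefore $\prod_i(1+F_i)$, and $\E_\nu F_i=0$. The divergence equals $\sum_i\E_\nu[F_i-\log(1+F_i)]$. Finally, $x-\log(1+x)\le x^2$ for $|x|\le\frac12$.
\end{proof}

\subsection{The variance term}

We work first with absolute residuals. With the same supremum as in the definition of $\fV$, let
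\[\fA=\sup_{A,\ell,\nu}\ \frac1{|A|}\Big(\sum_{\theta\in A}\E_\nu|R_\theta|\Big)^2 .\]
Singletons and two-point populations show that, for every loss and every $\theta$,
\begin{equation}\label{eq:range}
|y_\omega(\theta)-y_{\omega'}(\theta)|\le2\sqrt{\fA}\qquad\text{for all }\omega,\omega'\in\Omega .
\end{equation}

\begin{lemma}\label{lem:abs}
For $n\ge T$, we have $\Reg^*(T,n)\ge c\sqrt{T\fA}$.
\end{lemma}

\begin{proof}
Fix $A,\ell,\nu$, and sort the numbers $\E|R_\theta|$ as $a_1\ge a_2\ge\cdots$. Since $\sum_{i\le|A|}i^{-1/2}\le2\sqrt{|A|}$, some $N$ satisfies $a_N\sqrt N\ge\sum_ia_i/(2\sqrt{|A|})$. It suffices to prove a lower bound of order $a_N\sqrt{NT}$.

Let $\Theta_0$ consist of the first $N$ models. Use the loss $\frac12+\frac12(\ell(z;\theta)-\E_\nu y_\omega(\theta))$, under which every candidate has risk $\frac12$ for $\nu$. Define
\[h_\theta=\tfrac12\Big(\operatorname{sign}R_\theta-\E_\nu\big[\operatorname{sign}R_\theta\,\big|\,\omega|_{A\setminus\{\theta\}}\big]\Big),\qquad
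d\nu_\theta=(1-\lambda h_\theta)\,d\nu,\qquad\lambda=\tfrac14\sqrt{N/T}.\]
We have $|h_\theta|\le1$, and $h_\theta$ has conditional mean zero. So $\omega|_{A\setminus\{\theta\}}$ has the same law under $\nu_\theta$ and $\nu$. Also $\E_\nu[h_\theta y_\omega(\theta)]=\frac12\E|R_\theta|$. Under $\nu_\theta$, the model $\theta$ is therefore better than every other candidate by at least $\lambda a_N/4$.

Suppose $N\ge2$. We conclude as in \citet{auer}. Some $\theta$ is deployed at most $T/N$ times in expectation under $\nu$. In Lemma~\ref{lem:kl} we have $|F_i|\le\lambda$, and $F_i=0$ unless individual $i$ was observed at $\theta$. The divergence is thus at most $\lambda^2T/N=1/16$. By Pinsker's inequality, $\theta$ is deployed at most $T(\frac12+\sqrt{1/32})\le0.7T$ times in expectation under $\nu_\theta$. The regret is at least $0.3T\lambda a_N/4$.

Suppose $N=1$, and call the single model $\theta$. Add any second model, with constant loss $\frac12$. The populations $(1\pm\lambda h_\theta)\nu$ each have divergence at most $\lambda^2T=1/16$, and they have different optimal models. Choose the one whose optimal model is deployed less often under $\nu$, and repeat the calculation.
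\end{proof}

Rare large residuals could make $\fV$ much larger than $\fA$ for a given population. The next lemma shows that this cannot happen after taking suprema. Its proof uses compression by medians \citep{my,hks}.

\begin{lemma}\label{lem:boost}
We have $\fV\le C\fA\log^3T$.
\end{lemma}

\begin{proof}
Fix $A,\ell,\nu$ with $|A|\le T$. Let $y'(\theta)$ be a conditionally independent copy of $y_\omega(\theta)$ given $\omega|_{A\setminus\{\theta\}}$. We claim that for $0<r\le\sqrt\fA$,
\begin{equation}\label{eq:tail}
\sum_{\theta\in A}\PP\big(|y_\omega(\theta)-y'(\theta)|>2r\big)\le C\fA r^{-2}\log^2T .
\end{equation}
Let $N=\lceil16\fA/r^2\rceil\le17\fA/r^2$. We may assume $N<|A|$, since otherwise \eqref{eq:tail} is trivial. Call a prediction a \emph{mistake} if its error exceeds $r$.

\emph{Weak predictors.} For $S\subseteq A$ with $|S|<N$, define $G_S:A\to[0,1]$ from $\omega|_S$ as follows. It equals $y_\omega$ on $S$. At $\theta\notin S$ it equals $g_{S\cup\{\theta\},\theta}(\omega|_S)$, from Lemma~\ref{lem:loo} with $p=1$.

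Fix $\omega$ and any distribution on $A$. Draw $N$ independent models, and predict each from the set of the others. A repeated model has error zero. By Lemma~\ref{lem:loo}, applied to the set of distinct models drawn, the remaining errors sum to at most $\sqrt{N\fA}$. By exchangeability, the expected error at the last model is at most $\sqrt{\fA/N}\le r/4$. Hence some $G_S$, with $S$ inside the support of the distribution, makes a mistake with probability at most $1/4$.

\emph{Medians.} Let $A'\subseteq A$. By the minimax theorem, there is a distribution over sets $S\subseteq A'$ with $|S|<N$ under which each $\theta\in A'$ is a mistake with probability at most $1/4$. Let $K$ be the least odd integer above $8\log T$. By Hoeffding's inequality and a union bound, there are $S_1,\dots,S_K\subseteq A'$ such that the pointwise median of $G_{S_1},\dots,G_{S_K}$ makes no mistake on $A'$. Let $H_{A'}$ be the median for the first such tuple in a fixed order. It is determined by $A'$ and $\omega|_{A'}$.

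\emph{Generalization.} Include each model in $A'$ independently with probability $\frac12$. For fixed $\omega$ there are at most $(T+1)^{NK}$ possible medians. One that makes $e$ mistakes on $A$ makes none on $A'$ with probability $2^{-e}$. By a union bound, $H_{A'}$ makes $O(NK\log T)$ mistakes on $A$ in expectation.

Given $\theta\notin A'$, the value $H_{A'}(\theta)$ depends on $\omega$ only through $\omega|_{A\setminus\{\theta\}}$. It is then equally likely to be $r$-far from $y_\omega(\theta)$ and from $y'(\theta)$. Thus
\[\PP\big(|y_\omega(\theta)-y'(\theta)|>2r\big)\le2\,\PP(\text{mistake at }\theta\mid\theta\notin A')\le4\,\PP(\text{mistake at }\theta).\]
Summing over $\theta$ proves \eqref{eq:tail}.

Finally, $\E R_\theta^2=\frac12\E(y_\omega(\theta)-y'(\theta))^2$. By \eqref{eq:range} and \eqref{eq:tail},
\[\sum_{\theta\in A}\E R_\theta^2\le\int_0^{\sqrt\fA}4r\min\{T,\ C\fA r^{-2}\log^2T\}\,dr=O(\fA\log^3T),\]
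where we split the integral at $\sqrt{\fA/T}$.
\end{proof}

\subsection{The width term}

\begin{lemma}\label{lem:star}
Let $|\Theta_0|=N\le T$ and $\omega\in\Omega$. Suppose that for each $\theta\in\Theta_0$, some $\omega_\theta\in\Omega$ agrees with $\omega$ on $\Theta_0\setminus\{\theta\}$ and has $\rho(\omega_\theta(\theta),\omega(\theta))\ge w$. Then $\Reg^{\mathrm{one}}(T,N)\ge w(N-1)/2$.
\end{lemma}

\begin{proof}
Use the loss $\ell(z;\theta)=1-\min\{w,\rho(z,\omega(\theta))\}$. Let the population be the point mass at $\omega_\eta$, for a uniformly random $\eta\in\Theta_0$. Until the learner deploys $\eta$, it sees the responses of $\omega$ and loses $w$ per step. This lasts at least $(N-1)/2$ steps on average.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main} and of Corollary~\ref{cor:one}}

Lemmas~\ref{lem:abs} and~\ref{lem:boost} give the first term. For the second, choose $A$, $\omega$ and individuals $\omega_\theta$ that agree with $\omega$ on $A\setminus\{\theta\}$, so that the distances $\rho(\omega_\theta(\theta),\omega(\theta))$ sum to at least $\fS/2$. Sort the distances as $w_1\ge w_2\ge\cdots$. Some $N$ has $Nw_N\ge\fS/(2+2\log T)$.

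If $N\ge2$, Lemma~\ref{lem:star} gives regret at least $Nw_N/4$. If $N=1$, apply \eqref{eq:range} to the loss $\rho(z,\omega(\theta))$. This gives $w_1\le2\sqrt\fA$, so Lemma~\ref{lem:abs} already provides the bound. This proves Theorem~\ref{thm:main}.

In both cases, Lemma~\ref{lem:star} gives $\Reg^{\mathrm{one}}(T,n)\ge(Nw_N-1)/2$. Conversely, for a point mass, the profile $Y_{\lceil8\fS/\delta\rceil}$ is a $\delta$-estimator of cost $O(L(1+\fS/\delta))$ whenever $\delta\ge8\fS/T$. (If $\fS=0$, nothing needs to be learned.) Lemma~\ref{lem:elim} gives regret $\tilde O(\fS)$. The remaining claims of Corollary~\ref{cor:one} follow from $\fV\le\fS\le T$. \qed

\section{Proofs from Section~\ref{sec:short}}

\subsection{Proof of Theorem~\ref{thm:lip}}

We construct a $\delta$-estimator for $A$. Let $r_j=2^{1-j}$, and let $J\ge0$ be the least integer with $\epsilon r_J\le\delta/2$. Let $A_j$ be a maximal subset of $A$ with pairwise distances greater than $r_j$. Then $A_0$ is a single point. For $j\ge1$, assign to each point of $A_j$ a parent in $A_{j-1}$ within distance $2r_j$.

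For $\theta\in A$, pick $u_J\in A_J$ within distance $r_J$, and let $u_{J-1},\dots,u_0$ be its ancestors. Up to an error of $\delta/2$, the risk $\PR(\theta)$ equals
\[\E\,\ell(\omega(u_0);\theta)+\sum_{j=1}^J\E\big[\ell(\omega(u_j);\theta)-\ell(\omega(u_{j-1});\theta)\big].\]
The $j$th difference is at most $2\epsilon r_j$ in absolute value.

Observe $\tilde O(\delta^{-2})$ individuals at $u_0$. For each $j\ge1$ and $u\in A_j$, observe $\tilde O(\epsilon^2r_j^2/\delta^2)$ individuals at both $u$ and its parent. The loss is known, so these data serve every $\theta$ that descends from $u$. By Hoeffding's inequality and a union bound, every term is estimated within $\delta/(2J+2)$ with probability at least $1-T^{-2}$.

For $1\le j\le J$ we have $\epsilon r_j>\delta/4$. If $A\subseteq\{\Delta\le8\delta\}$, it follows that $A\subseteq\{\Delta\le32\epsilon r_j\}$, and so $|A_j|=O(r_j^{-d'})$. The cost is
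\[\tilde O\Big(\delta^{-2}+\frac{\epsilon^2}{\delta^2}\sum_{j=1}^Jr_j^{2-d'}\Big)=\tilde O\big(\delta^{-2}+(\epsilon/\delta)^{\max\{2,d'\}}\big).\]
Lemma~\ref{lem:elim} with $\delta_0=1/T$ gives the upper bound.

For the lower bound, the constant individuals $0$ and $1$ show that $\fA\ge1/4$, and Lemma~\ref{lem:abs} gives the term $\sqrt T$. Next, choose $T$ models with separation $h\asymp T^{-1/d}$, $h\le1$. Apply Lemma~\ref{lem:star} with $\omega=0$ and $\omega_\theta=\epsilon(h-\|\cdot-\theta\|)_+$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:loc}}\label{app:locup}

Every finite set of vectors contains a \emph{barycentric spanner}: a basis of its span in which every vector of the set has coefficients in $[-1,1]$ \citep{ak}. A basis of maximal volume has this property by Cramer's rule.

Suppose $k=d+1$. Observing an individual on an affine basis of $A$ reveals their responses on all of $A$. Hoeffding's inequality gives $Q(\delta)=O(dL/\delta^2)$, and Lemma~\ref{lem:elim} gives regret $O(\sqrt{dTL})$.

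Now let $q=d-k+1\ge1$. By Lemma~\ref{lem:elim}, it suffices to construct a $\delta$-estimator of cost $\tilde O(\delta^{-\max\{2,q\}})$ with panel length $k$.

\paragraph{Splitting the loss.} Let $\sigma_j=2^{-j}$, and let $\ell_j(\cdot\,;\theta)$ be the convolution of $\ell(\cdot\,;\theta)$ with $\mathcal N(0,\sigma_j^2I)$. Put $\psi_0=\ell_0$ and $\psi_j=\ell_j-\ell_{j-1}$. Let $J$ be the least integer with $\sqrt m\,\sigma_J\le\delta/3$. Then $|\ell-\sum_{j\le J}\psi_j|\le\delta/3$. It remains to estimate each $\E\,\psi_j(\omega(\theta);\theta)$ within $2\delta'$, where $\delta'=\delta/(3J+3)$.

For $j\ge1$, the function $\psi_j$ is the convolution of $\ell-\ell*\mathcal N(0,3\sigma_j^2I)$ with $\mathcal N(0,\sigma_j^2I)$. So every $\psi_j$, including $\psi_0$, is such a convolution of a function bounded by $b_j=\sqrt{3m}\,\sigma_j$. Differentiating the Gaussian density bounds its $p$th derivative in any unit direction by $b_j\sigma_j^{-p}\sqrt{p!}$. Consequently:
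\begin{equation}\label{eq:taylor}
\text{within distance $\sigma_j/2$, the Taylor polynomial of $\psi_j$ of degree $p-1$ has error at most $b_j2^{-p}$.}
\end{equation}
Choose $p=O(\log(2/\delta))$ with $(p^q+1)b_02^{-p}\le\delta'$.

\paragraph{Choosing subspaces.} Fix $j$, and write models as $\theta=(u,v)\in\R^{k-1}\times\R^q$. Partition the unit ball of $\R^q$ into $O(2^{jq})$ cells of diameter at most $\sigma_j/(2k^2)$. Consider the models of $A$ whose $v$-coordinate lies in one cell.

Let $\theta_1,\dots,\theta_{k'}$, with $k'\le k$, give a barycentric spanner of their vectors $(1,u)$. Let $c_l(\theta)$ be the coefficients of $\theta$, and set $\pi(\theta)=\sum_lc_l(\theta)\theta_l$. The coefficients sum to one. Hence $\theta-\pi(\theta)$ lies in $\{0\}\times\R^q$ and has norm at most $\sigma_j/(2k)$. Moreover, some coefficient is at least $1/k$. Divide the models of the cell into at most $k$ groups, so that $c_i\ge1/k$ on group $i$.

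For $\theta,\eta$ in group $i$, define
\[s(\eta)=\frac{\eta-\pi(\eta)}{c_i(\eta)},\qquad\pi_\eta(\theta)=\pi(\theta)+c_i(\theta)s(\eta).\]
Then $\|s(\eta)\|\le\sigma_j/2$ and $\pi_\theta(\theta)=\theta$. In the expression for $\pi_\eta(\theta)$, the coefficient of $\theta_i$ cancels. So $\pi_\eta(\theta)$ is an affine combination of the models in
\[P_\eta=\{\eta\}\cup\{\theta_l:l\ne i\}\subseteq A .\]
Observing an individual on these at most $k$ models reveals $\omega(\pi_\eta(\theta))$ for all $\theta$ in the group. Here $\omega$ is extended affinely to $\R^d$.

\paragraph{Interpolating across subspaces.} For $\theta$ in the group, let
\[F_\theta(s)=\E\,\psi_j\big(\omega(\pi(\theta)+c_i(\theta)s);\theta\big).\]
Our target is $F_\theta(s(\theta))$. Since $\|M\|\le1$ and $|c_i(\theta)|\le1$, statement \eqref{eq:taylor} shows that on $\|s\|\le\sigma_j/2$ the function $F_\theta$ is within $b_j2^{-p}$ of a polynomial of degree less than $p$ in $q$ variables.

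Let $\Phi(s)$ be the vector of monomials of degree less than $p$, of which there are at most $p^q$. Let $\eta_1,\eta_2,\dots$ give a barycentric spanner of the vectors $\Phi(s(\eta))$ over the group. Write $\Phi(s(\theta))=\sum_l\alpha_l(\theta)\Phi(s(\eta_l))$ with $|\alpha_l|\le1$. The same identity then holds for every polynomial of degree less than $p$. Therefore
\[\Big|F_\theta(s(\theta))-\sum_l\alpha_l(\theta)F_\theta(s(\eta_l))\Big|\le(p^q+1)b_j2^{-p}\le\delta' .\]

An individual observed on $P_{\eta_l}$ gives an unbiased estimate of $F_\theta(s(\eta_l))$, bounded by $b_j$, for every $\theta$ in the group. By Hoeffding's inequality and a union bound, $\tilde O(4^{-j}/\delta^2)$ individuals per set $P_{\eta_l}$ make all these estimates accurate to $\delta'/p^q$. The total cost is
\[\sum_{j\le J}2^{jq}\cdot\tilde O(4^{-j}/\delta^2)=\tilde O\big(\delta^{-\max\{2,q\}}\big),\]
as required. \qed

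\subsection{Proof of the lower bound in Theorem~\ref{thm:loc}}

Lemma~\ref{lem:abs} gives a lower bound of order $\sqrt T$, so assume $q=d-k+1\ge3$ and that $T$ is large. We use only one coordinate of $z$, so take $m=1$. Constants may depend on $d$.

\paragraph{The instance.} Let $h=cT^{-1/q}$ for a small constant $c$, and let $\Theta_0=\Theta\cap h\mathbb Z^d$. Then $|\Theta_0|\asymp h^{-d}$, and $|\Theta_0|\le T^d$. Write $x_\theta=(1,\theta)$ and $\omega(\theta)=\langle g,x_\theta\rangle$, where $g=(a,M)$.

Let $\nu=\mathcal N(0,\sigma^2I_{d+1})$, with $\sigma^2\asymp1/\log T$ chosen so that $\nu(\|M\|>1)\le T^{-3}$. We ignore the constraint on $M$ until the end. With $r=\sigma h/\sqrt{2\log T}$, define
\[\ell(z;\theta)=\tfrac12-r\sin(z/r),\qquad d\nu_\eta=\Big(1+\tfrac12\sin\big(\langle g,x_\eta\rangle/r\big)\Big)d\nu\quad(\eta\in\Theta_0).\]
This loss is admissible. By the formula for the Gaussian characteristic function, the risk under $\nu_\eta$ is
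\[\PR(\theta)=\frac12-\frac r4\Big(e^{-\sigma^2\|x_\theta-x_\eta\|^2/2r^2}-e^{-\sigma^2\|x_\theta+x_\eta\|^2/2r^2}\Big).\]
Since $e^{-\sigma^2h^2/2r^2}=1/T$, every candidate other than $\eta$ has $\Delta\ge r/8$.

\paragraph{Information per individual.} Let $W_i$ be the span of the vectors $x_\theta$ at which individual $i$ is observed. Under $\nu$, given the history, the vector $g$ of this individual is Gaussian. Its covariance is $\sigma^2$ times the projection onto $W_i^\perp$. In Lemma~\ref{lem:kl} we therefore have
\[|F_i|\le\tfrac12\exp\big(-\sigma^2\operatorname{dist}(x_\eta,W_i)^2/2r^2\big).\]
This is at most $1/(2T)$ unless $\operatorname{dist}(x_\eta,W_i)\le h$.

Suppose that distance is at most $h$. Rescale the nearest point of $W_i$ to have first coordinate one. This shows that $\eta$ is within $4h$ of the affine hull of the models at which $i$ is observed. That hull has dimension at most $k-1$, so it is this close to at most a fraction $Ch^q$ of the grid. Hence
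\[\frac1{|\Theta_0|}\sum_{\eta\in\Theta_0}\mathrm{KL}(\PP_\nu\,\|\,\PP_{\nu_\eta})\le\frac T4\big(Ch^q+T^{-2}\big)\le\frac1{16},\]
provided $c$ is small enough.

\paragraph{Conclusion.} By Pinsker's and Jensen's inequalities, some $\eta$ is deployed at most $0.7T$ times in expectation under $\nu_\eta$. The regret under $\nu_\eta$ is at least $0.3Tr/8$, which has order $T^{1-1/q}/\log T$.

Finally, condition $\nu_\eta$ on $\|M\|\le1$ to obtain a population on $\Omega$. This changes each risk by $O(T^{-3})$, and changes the law of the history by $O(T^{-2})$ in total variation. The regret changes by $O(1/T)$. \qed

\end{document}
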